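\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{indentfirst}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\DCVaR{{\rm DCVaR}}

\begin{document}

\title{A Short Proof of Optimality of Algorithm DCVaR for MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Feinberg and Ding that their Algorithm DCVaR minimizes the Dynamically augmented Conditional Value-at-Risk (DCVaR) of total discounted costs in a finite Markov Decision Process (MDP). The original proof analyzes a mass transfer problem. Here that analysis is replaced with a single Lagrange multiplier, and the rest of the argument consists of a supporting line and a telescoping sum. The proof covers finite and infinite horizons, all positive tail risk levels, and all ways of breaking ties between actions. One step of the algorithm needs a correction: the slope it selects must be a supergradient of the value of the selected action, a property that the original argument treats as automatic. Such a slope always exists, and a four-state example shows that the theorem is false if this requirement is dropped.
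\end{abstract}

\section{Introduction}\label{s1}

The Conditional Value-at-Risk (CVaR) of a random cost at a tail risk level $\alpha$ is the mean of its worst $\alpha$-fraction of outcomes \cite{RU}. For Markov Decision Processes (MDPs), B\"auerle and Ott~\cite{BO} minimized the CVaR of the total cost by adding a cost threshold to the state. Chow et al.~\cite{CTMP}, building on the decomposition of Pflug and Pichler~\cite{PP}, added the tail risk level instead. This produces a game in which a Decision Maker (DM) selects actions and Nature distributes the risk level among the next states. Hau et al.~\cite{Hau} found that the value of this game can be strictly smaller than the minimal CVaR, and Godbout and Durand~\cite{GD} investigated the cause of the discrepancy.

Feinberg and Ding~\cite{FD} described an objective whose minimum does equal the value of the game. They call the game the Dynamically augmented Robust MDP (DRMDP), and they define the Dynamically augmented CVaR (DCVaR) of a policy as its worst expected cost against optimal policies of Nature. Their main result, \cite[Theorem 5.2]{FD}, states that an algorithm announced in \cite{DF} attains the minimal DCVaR without observing any risk level after the initial one. Their proof, the only one known to us, computes the one-sided derivatives of the value of a mass transfer problem. It also uses an auxiliary rescaled game and a theory of perfectly and persistently optimal policies.

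The proof given here needs none of these tools. It rests on three observations.
\begin{enumerate}
\item The slope carried by the algorithm is a Lagrange multiplier for the constraint that couples Nature's choices for different next states. Without this constraint Nature's problem splits into one-dimensional problems. Their solution sets are exactly the intervals computed by the algorithm (Lemma~\ref{lN}).
\item An action that is optimal inside such an interval is optimal on the whole interval, with the same multiplier (Lemma~\ref{lD}).
\item The expected cost equals the value of the game plus the DM's expected regret minus Nature's expected regret (Lemma~\ref{lR}).
\end{enumerate}
By the first two observations, the algorithm is never the first to make a mistake. By the third, neither is an optimal Nature.

The statement in \cite{FD} requires one correction. At a tie between actions, the algorithm printed there may pair one action with a slope that belongs to another, and the resulting policy can be suboptimal (Example~\ref{ex}). We require the slope to belong to the selected action. This is always possible, and the proof in \cite{FD} also relies on it. Nothing else in the algorithm, the assumptions, or the conclusion is changed.

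Several ingredients come from earlier work. The algorithm, and the plan of showing that it tracks the hidden risk level, are due to Feinberg and Ding. Lemma~\ref{lD} is a variant of \cite[Lemma 7.2]{FD}, and we splice two policies as in the proof of \cite[Corollary A.5]{FD}. Concavity of the scaled value functions was noted by Chow et al.~\cite{CTMP}. Splitting an allocation problem by a multiplier is a classical device; see Everett~\cite{Ev}. The slope is updated in the same way as the threshold in \cite{BO}, and Stanko and Macek~\cite{SM} used an update of this kind as a heuristic for extracting policies from risk-augmented value functions. The regret identity is the usual verification argument of dynamic programming. What is new is the short route from these ingredients to the theorem, together with the correction.

Section~\ref{s2} defines the model, and Section~\ref{s3} states the algorithm and the theorem. Section~\ref{s4} establishes concavity and the first two observations. Section~\ref{s5} establishes the third and proves the theorem. Section~\ref{s6} shows that the correction is necessary. Appendix~\ref{a1} checks that the maxima in the optimality equations are attained measurably. No result of \cite{FD} is used in the proofs.

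\section{Preliminaries: the DRMDP and DCVaR}\label{s2}

Consider an MDP with a finite state set $\X$, nonempty finite action sets $A(x)$, transition probabilities $p(x'|x,a)$, and real one-step costs $c(x,a,x')$. Let $S(x,a):=\{x':p(x'|x,a)>0\}$. The horizon is $N\in\{1,2,\ldots,\infty\}$ and the discount factor is $\beta\in(0,1]$, with $\beta<1$ if $N=\infty$. The terminal cost $v_0:\X\times[0,1]\to\R$ is continuous, and $yv_0(x,y)$ is concave in $y$. If $N=\infty$, we take $v_0=0$ and put $\infty-t=\infty$ for finite $t$. These are the assumptions of \cite[Section 5]{FD}.

A state of the DRMDP is a pair $s=(x,y)\in\X\times[0,1]$, where $y$ is the tail risk level. The DM selects $a\in A(x)$. Having seen $a$, Nature selects a vector $b$ from
\[
B(x,y,a):=\Big\{b\in\R_+^{\X}:\ \sum_{x'}p(x'|x,a)b_{x'}=1,\ \ yb_{x'}\le1\text{ for all }x',\ \ b_{x'}=0\text{ for }x'\notin S(x,a)\Big\}.
\]
With probability $b_{x'}p(x'|x,a)$, the next state is $(x',yb_{x'})$ and the DM pays $c(x,a,x')$. In particular, if $y_0>0$, then almost surely $y_t>0$ and $x_{t+1}\in S(x_t,a_t)$ for all $t$.

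Policies $\pi$ of the DM and $\sigma$ of Nature are Borel measurable and may be randomized and depend on the entire history. Let $\Pi^\A$ be the set of all policies of the DM. Its subset $\Pi$ of \emph{risk-independent} policies consists of the policies of the original MDP, which use only $x_0,a_0,\ldots,x_t$. An initial state $s$ and policies $\pi,\sigma$ define a probability $P_s^{\pi,\sigma}$ on trajectories and the expected cost
\[
v_N(s,\pi,\sigma):=\E_s^{\pi,\sigma}Z_N,\qquad Z_N:=\sum_{t<N}\beta^tc(x_t,a_t,x_{t+1})+\beta^Nv_0(x_N,y_N),
\]
where the last term is absent if $N=\infty$. A pair $(\bar\pi,\bar\sigma)$ is an \emph{equilibrium} if
\[
v_N(s,\bar\pi,\sigma)\le v_N(s,\bar\pi,\bar\sigma)\le v_N(s,\pi,\bar\sigma)\qquad\text{for all }s,\pi,\sigma.
\]
A policy of Nature is \emph{optimal} if it belongs to an equilibrium.

\begin{definition}[{\cite[Definition 4.1]{FD}}]
For $\pi\in\Pi^\A$, $x\in\X$, and $\alpha\in[0,1]$,
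\[
\DCVaR_\alpha(Z_N;x,\pi):=\sup\{v_N(x,\alpha,\pi,\sigma):\ \sigma\text{ is optimal for Nature}\}.
\]
\end{definition}

The value functions are defined for $n\ge1$ by the optimality equations
\begin{equation}\label{eopt}
\begin{gathered}
g_n(x,y,a,b):=\sum_{x'}b_{x'}p(x'|x,a)\big[c(x,a,x')+\beta v_{n-1}(x',yb_{x'})\big],\\
q_n(x,y,a):=\max_{b\in B(x,y,a)}g_n(x,y,a,b),\qquad v_n(x,y):=\min_{a\in A(x)}q_n(x,y,a).
\end{gathered}
\end{equation}
If $N=\infty$, then $v_\infty$ is the unique bounded solution of \eqref{eopt} with $n=\infty$. By Lemma~\ref{lA}, these functions are well defined, bounded, and upper semicontinuous. The algorithm works with
\[
Q_n(x,y,a):=yq_n(x,y,a),\qquad V_n(x,y):=yv_n(x,y),
\]
and with the sets of optimal actions $A_n^*(x,y):=\{a\in A(x):Q_n(x,y,a)=V_n(x,y)\}$.

\section{Formulation of the Main Result}\label{s3}

For a continuous concave function $f:[0,1]\to\R$, let
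\[
\partial f(y):=[f'^+(y),f'^-(y)]\subseteq[-\infty,+\infty],\qquad\text{where } f'^-(0):=+\infty,\quad f'^+(1):=-\infty.
\]
This set is never empty. For real $u$,
\begin{equation}\label{esup}
u\in\partial f(y)\iff y\text{ maximizes }f(r)-ur\text{ over }r\in[0,1].
\end{equation}
Also, $+\infty\in\partial f(y)$ if and only if $y=0$, and $-\infty\in\partial f(y)$ if and only if $y=1$. Hence, for every $u\in[-\infty,+\infty]$, the set $\{y:u\in\partial f(y)\}$ is a nonempty closed interval, possibly a single point, on which $f$ is affine. This applies to $V_n$ and $Q_n$ as functions of $y$, by Lemma~\ref{lC}.

\medskip
\noindent{\bf Algorithm DCVaR.} Given $x\in\X$ and $\alpha\in(0,1]$, set $x_0:=x$ and $J_0:=\{\alpha\}$. For each integer $t$ with $0\le t<N$, in increasing order, perform the following steps.
\begin{enumerate}
\item If $J_t$ is a single point, call it $\hat y_t$. Otherwise choose any interior point $\hat y_t$ of $J_t$. Choose any $a_t\in A^*_{N-t}(x_t,\hat y_t)$.
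\item Choose any slope $u_t\in\partial Q_{N-t}(x_t,\hat y_t,a_t)$.
\item Apply $a_t$, observe $x_{t+1}$, and set
\[
J_{t+1}:=\Big\{y\in[0,1]:\ \frac{u_t-c(x_t,a_t,x_{t+1})}{\beta}\in\partial V_{N-t-1}(x_{t+1},y)\Big\}.
\]
\end{enumerate}

Every step can be carried out. The choices may depend in any way on $x_0,a_0,\ldots,x_t$, and they define a nonrandomized policy $\phi\in\Pi$. On histories that the algorithm cannot produce, $\phi$ is arbitrary.

Let us compare this with \cite[Section 5]{FD}, where $\hat y_t$ and $u_t$ are written $y_t$ and $u_{N-t}$, and a flag $I=1$ records that $J_t$ is a single point. If $I=1$, the slope there is any element of $\partial V_{N-t}(x_t,\hat y_t)$. If $I=0$, it is the fraction from the preceding Step 3, which is then the only element of that set. So the algorithm in \cite{FD} is the one above with $\partial V$ in place of $\partial Q$ in Step 2. Since $V_n\le Q_n$ with equality at optimal actions,
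\begin{equation}\label{einc}
\partial Q_n(x,y,a)\subseteq\partial V_n(x,y),\qquad a\in A_n^*(x,y).
\end{equation}
Thus every run of the algorithm above is a run of the algorithm in \cite{FD}. The two sets in \eqref{einc} coincide if $\partial V_n(x,y)$ is a singleton. They also coincide if $a$ is the only optimal action, because then $V_n=Q_n$ near $y$. The display following \cite[(5.2)]{FD} asserts the inclusion opposite to \eqref{einc}, which would make the two versions identical. That inclusion can fail at ties; see Section~\ref{s6}.

\begin{theorem}\label{TM}
Let $N\in\{1,2,\ldots,\infty\}$, $x\in\X$, and $\alpha\in(0,1]$. Whatever choices are made in Steps 1 and 2, the nonrandomized risk-independent policy $\phi$ generated by Algorithm DCVaR satisfies
\[
\DCVaR_\alpha(Z_N;x,\phi)=v_N(x,\alpha)=\min_{\pi\in\Pi^\A}\DCVaR_\alpha(Z_N;x,\pi)=\min_{\pi\in\Pi}\DCVaR_\alpha(Z_N;x,\pi).
\]
\end{theorem}

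\section{Properties of Value Functions and Optimal Decisions}\label{s4}

In this section $n\ge1$ may be infinite. For fixed $x$ and $a\in A(x)$, write $S$, $p_{x'}$, and $c_{x'}$ for $S(x,a)$, $p(x'|x,a)$, and $c(x,a,x')$. As $b$ ranges over $B(x,y,a)$, the vector of next risk levels $z=(yb_{x'})_{x'\in S}$ ranges over the slice
\[
K(y):=\Big\{z\in[0,1]^S:\ \sum_{x'\in S}p_{x'}z_{x'}=y\Big\}
\]
of the cube $[0,1]^S$. Multiplying \eqref{eopt} by $y$ gives
\begin{equation}\label{ez}
Q_n(x,y,a)=\max_{z\in K(y)}\ \sum_{x'\in S}p_{x'}\big[c_{x'}z_{x'}+\beta V_{n-1}(x',z_{x'})\big].
\end{equation}
If $b$ maximizes $g_n(x,y,a,\cdot)$, then $z=yb$ attains this maximum.

\begin{lemma}\label{lC}
The functions $Q_n(x,\cdot,a)$ and $V_n(x,\cdot)$ are concave and continuous on $[0,1]$.
\end{lemma}

\begin{proof}
If $V_{n-1}$ is concave in $y$, then the objective in \eqref{ez} is concave in $z$. A convex combination of points of $K(y)$ and $K(y')$ lies in the slice of the same combination of $y$ and $y'$. Hence $Q_n$ is concave, and so is $V_n=\min_aQ_n$. Induction from $V_0$ settles finite $n$. The function $V_\infty$ is concave as the limit of the $V_n$, and then $Q_\infty$ is concave by the same step. Finally, an upper semicontinuous concave function on $[0,1]$ is continuous.
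\end{proof}

The next lemma takes the place of the mass transfer analysis in \cite[Section 6]{FD}.

\begin{lemma}\label{lN}
Let $b$ maximize $g_n(x,y,a,\cdot)$ over $B(x,y,a)$, and let $u\in[-\infty,+\infty]$. Then
\[
u\in\partial Q_n(x,y,a)\iff\frac{u-c_{x'}}{\beta}\in\partial V_{n-1}(x',yb_{x'})\ \text{ for all }x'\in S.
\]
\end{lemma}

\begin{proof}
Let $u$ be real. Subtracting $u\sum_{x'}p_{x'}z_{x'}$ from the objective in \eqref{ez} gives
\[
L(z):=\beta\sum_{x'\in S}p_{x'}\Big[V_{n-1}(x',z_{x'})-\frac{u-c_{x'}}{\beta}\,z_{x'}\Big].
\]
Thus $Q_n(x,r,a)-ur=\max_{K(r)}L$ for every $r\in[0,1]$, and for $r=y$ this maximum is $L(yb)$. The slices $K(r)$ cover the cube. Therefore $y$ maximizes $Q_n(x,r,a)-ur$ if and only if $yb$ maximizes $L$ over the whole cube. This happens if and only if each coordinate $yb_{x'}$ maximizes its own bracket over $[0,1]$. By \eqref{esup}, this is the assertion.

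For $u=+\infty$ the assertion says that $y=0$ if and only if $yb_{x'}=0$ for all $x'\in S$. For $u=-\infty$ it says the same with $1$ in place of $0$. Both statements hold because $yb\in K(y)$.
\end{proof}

\begin{lemma}\label{lD}
Let $V\le Q$ be continuous concave functions on $[0,1]$, and let $V$ be affine on a closed interval $J$. Let $\hat y$ be an interior point of $J$, or its only point. If $Q(\hat y)=V(\hat y)$ and $u\in\partial Q(\hat y)$, then $Q(y)=V(y)$ and $u\in\partial Q(y)$ for all $y\in J$.
\end{lemma}

\begin{proof}
There is nothing to prove if $J=\{\hat y\}$. Otherwise $0<\hat y<1$, so $u$ is real, and the line $\ell(y):=Q(\hat y)+u(y-\hat y)$ satisfies $V\le Q\le\ell$ on $[0,1]$. On $J$ the function $\ell-V$ is affine and nonnegative, and it vanishes at an interior point. Hence $V=Q=\ell$ on $J$, and $\ell$ supports $Q$ at every point of $J$.
\end{proof}

\section{Proof of Theorem~\ref{TM}}\label{s5}

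For $t<N$ and $s_t=(x_t,y_t)$, define the nonnegative \emph{regrets} of the DM and of Nature by
\[
d_t:=q_{N-t}(s_t,a_t)-v_{N-t}(s_t),\qquad e_t:=q_{N-t}(s_t,a_t)-g_{N-t}(s_t,a_t,b_t).
\]
Let $\pi^*$ always select the first action minimizing $q_{N-t}(s_t,\cdot)$, in some fixed order. Let $\sigma^*$ always select the maximizer of $g_{N-t}(s_t,a_t,\cdot)$ provided by Lemma~\ref{lA}. Then $d_t=0$ under $\pi^*$, and $e_t=0$ under $\sigma^*$.

\begin{lemma}\label{lR}
For all $s$, $\pi$, and $\sigma$,
\begin{equation}\label{ereg}
v_N(s,\pi,\sigma)=v_N(s)+\E_s^{\pi,\sigma}\sum_{t<N}\beta^t(d_t-e_t).
\end{equation}
The policy $\sigma^*$ is optimal for Nature, and every optimal policy $\sigma$ of Nature satisfies
\begin{equation}\label{elow}
v_N(s,\pi,\sigma)\ge v_N(s)\qquad\text{for all }s\text{ and }\pi.
\end{equation}
\end{lemma}

\begin{proof}
Given the history up to and including $b_t$, the conditional expectation of $c(x_t,a_t,x_{t+1})+\beta v_{N-t-1}(s_{t+1})$ is $g_{N-t}(s_t,a_t,b_t)=v_{N-t}(s_t)+d_t-e_t$. Multiply by $\beta^t$, take expectations, and sum over $t<N$. The value terms telescope to give \eqref{ereg}. For $N=\infty$ this uses $\beta<1$ and the boundedness of all terms.

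By \eqref{ereg}, $v_N(s,\pi^*,\sigma)\le v_N(s)\le v_N(s,\pi,\sigma^*)$ for all $\pi$ and $\sigma$, so $(\pi^*,\sigma^*)$ is an equilibrium. If $(\bar\pi,\sigma)$ is any equilibrium, then $v_N(s,\pi,\sigma)\ge v_N(s,\bar\pi,\sigma)\ge v_N(s,\bar\pi,\sigma^*)\ge v_N(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TM}]
Let $s=(x,\alpha)$. By Lemma~\ref{lR}, every $\pi\in\Pi^\A$ has DCVaR at least $v_N(s)$. Since $\phi\in\Pi\subseteq\Pi^\A$, it remains to show that $v_N(s,\phi,\sigma)=v_N(s)$ for each optimal policy $\sigma$ of Nature.

Fix such a $\sigma$. Let $\psi\in\Pi^\A$ follow $\phi$ whenever the action proposed by $\phi$ minimizes $q_{N-t}(s_t,\cdot)$, and follow $\pi^*$ otherwise. Under $\psi$ all $d_t$ vanish. So \eqref{ereg} and \eqref{elow} imply that
\begin{equation}\label{epsi}
v_N(s,\psi,\sigma)=v_N(s)\qquad\text{and}\qquad e_t=0\ \text{ for all }t<N,\quad P_s^{\psi,\sigma}\text{-a.s.}
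\end{equation}

We claim that, $P_s^{\psi,\sigma}$-almost surely, for each $t$ the policy $\psi$ has followed $\phi$ before time $t$ and the true risk level $y_t$ lies in $J_t$. This holds for $t=0$. Suppose that it holds for some $t<N$, and let $a$ be the action chosen by the algorithm at time $t$. Lemma~\ref{lD}, applied to $V_{N-t}(x_t,\cdot)$, $Q_{N-t}(x_t,\cdot,a)$, $J_t$, and $\hat y_t$, gives
\[
Q_{N-t}(x_t,y_t,a)=V_{N-t}(x_t,y_t)\qquad\text{and}\qquad u_t\in\partial Q_{N-t}(x_t,y_t,a).
\]
Since $y_t>0$, the first relation says that $a$ minimizes $q_{N-t}(s_t,\cdot)$. So $\psi$ follows $\phi$ at time $t$, and $a_t=a$. Since $e_t=0$, the second relation and Lemma~\ref{lN} with $x'=x_{t+1}$ give $y_{t+1}\in J_{t+1}$. This proves the claim.

Thus $\psi$ and $\phi$ select the same action after $P_s^{\psi,\sigma}$-almost every history. By induction on $t$, the history up to time $t$ has the same distribution under $(\psi,\sigma)$ and $(\phi,\sigma)$. Hence $v_N(s,\phi,\sigma)=v_N(s,\psi,\sigma)$, which equals $v_N(s)$ by \eqref{epsi}.
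\end{proof}

\section{Necessity of the Condition on Slopes}\label{s6}

Lemma~\ref{lN} is an equivalence. So, when $\hat y_t=y_t$ and Nature selects a maximizer, Step 3 locates the risk level of every next state in $S(x_t,a_t)$ if and only if the slope is chosen as in Step 2. The following example shows that other slopes from $\partial V$ can increase the cost.

\begin{example}\label{ex}
Let $\X=\{1,2,3,4\}$, $N=2$, $\beta=1$, and $v_0=0$. States 3 and 4 are absorbing and have zero costs. The actions at states 1 and 2 are as follows.
\begin{center}
\begin{tabular}{c|l|l}
state & action & outcome\\ \hline
1 & go & state 2 at cost 0\\
1 & stop & state 3 at cost 2 with probability $1/8$; otherwise state 4 at cost 0\\
2 & safe & state 4 at cost 1\\
2 & risky & state 3 at cost 2 with probability $1/4$; otherwise state 4 at cost 0
\end{tabular}
\end{center}
Formula \eqref{ez} gives
\begin{align*}
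Q_1(2,y,\text{safe})&=y,&Q_1(2,y,\text{risky})&=\min\{2y,\tfrac12\},&V_1(2,y)&=\min\{y,\tfrac12\},\\
Q_2(1,y,\text{go})&=\min\{y,\tfrac12\},&Q_2(1,y,\text{stop})&=\min\{2y,\tfrac14\},&V_2(1,y)&=\min\{y,\tfrac14\}.
\end{align*}
Take $x=1$ and $\alpha=1/4$. Then $v_2(1,\alpha)=1$, both actions are optimal, and
\[
\partial V_2(1,\alpha)=[0,1],\qquad\partial Q_2(1,\alpha,\text{go})=\{1\}.
\]
The version of the algorithm with $\partial V$ in Step 2 may choose $a_0=\text{go}$ and $u_0=0$. It then obtains $J_1=[1/2,1]$, and the only optimal action in the interior of $J_1$ is ``risky.'' However, the first transition is deterministic, so the true risk level is $y_1=1/4$. The optimal policy $\sigma^*$ responds with $b_3=4$, and the cost 2 is incurred with probability one. The DCVaR of this policy is therefore 2, while the minimum is 1. Step 2 as stated in Section~\ref{s3} forces $u_0=1$ after ``go.'' This leads to $J_1=[0,1/2]$ and to the action ``safe.''
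\end{example}

\begin{appendices}
\section{Solvability of the Optimality Equations}\label{a1}

We use the following form of \cite[Proposition 7.33]{BS}. Let $Y$ and $W$ be compact metric spaces, let $D\subseteq Y\times W$ be closed with nonempty sections $D_y$, and let $g:D\to\R$ be upper semicontinuous. Then $y\mapsto\max_{b\in D_y}g(y,b)$ is upper semicontinuous, and the maximum is attained at $b=b^*(y)$ for some Borel map $b^*:Y\to W$.

\begin{lemma}\label{lA}
The functions $g_n$, $q_n$, and $v_n$ in \eqref{eopt} are well defined, bounded, and upper semicontinuous, and the maximum in \eqref{eopt} is attained by a Borel function of $(x,y,a)$. If $\beta<1$, then \eqref{eopt} with $n=\infty$ has a unique bounded solution $v_\infty$, which is the uniform limit of the $v_n$, and the same conclusions hold for $n=\infty$.
\end{lemma}

\begin{proof}
Fix $x$ and $a$. The set $D:=\{(y,b):y\in[0,1],\ b\in B(x,y,a)\}$ is compact, and each of its sections contains the indicator of $S(x,a)$. If $v_{n-1}$ is bounded and upper semicontinuous, then so is $g_n$ on $D$, because the weights $b_{x'}p(x'|x,a)$ are nonnegative, continuous, and sum to one. The cited proposition gives a Borel maximizer and upper semicontinuity of $q_n$. A finite minimum preserves upper semicontinuity, so induction settles finite $n$.

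If $\beta<1$, the map $v_{n-1}\mapsto v_n$, written with $\sup$ in place of $\max$, is a $\beta$-contraction on bounded functions in the supremum norm. Its unique fixed point $v_\infty$ is the uniform limit of the $v_n$ and is therefore upper semicontinuous. The first paragraph now applies to $n=\infty$.
\end{proof}
\end{appendices}

\end{document}
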